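\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\veps}{\varepsilon}

\title{Iterated Regularization of Noisy Point Clouds: Sharp Noise Exponents for Distances and Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider samples from a low-dimensional manifold in $\R^d$, perturbed by centered noise that is orthogonal to the manifold and has an unknown distribution. Garc\'ia Trillos, Sanz-Alonso and Yang showed that if the noise has small norm $\sigma$, then local averaging recovers short hidden distances to order $\sigma^{3/2}$ and Laplacian eigenvalues to order $\sigma^{3/4}$. We show that the attainable accuracy is governed instead by the size $\tau\le\sigma$ of the noise in a single direction, which is about $\sigma/\sqrt d$ for isotropic noise. On manifolds with $C^k$ bounds, a polynomial-time iteration recovers the hidden distances with root mean square error of order $\tau^k$, even when $\sigma$ exceeds the reach. For $k\ge3$ the eigenvalues can be recovered to the higher order $\tau^{k+1}$. An explicit pair of indistinguishable models shows that both exponents are optimal. No constant depends on $d$.
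\end{abstract}

\maketitle

\section{Introduction}

\subsection{Aim and Background}
Graph-based learning methods see a data set only through the distances between its points. When the points are noisy versions of samples from a manifold, one would like to give these methods the distances between the clean samples. Garc\'ia Trillos, Sanz-Alonso and Yang \cite{GSY} studied this problem for noise that is centered, orthogonal to the manifold and bounded in norm by a small number $\sigma$. They proved that averaging the data over balls of radius $r$ recovers the distances between points at most $r$ apart with error
\begin{equation}\label{eq:old}
\eta=C\Big(r^3+r\sigma+\frac{\sigma^2}{r}\Big).
\end{equation}
They deduced that an $\veps$-graph on the averaged points recovers the eigenvalues of a Laplace operator on the manifold, with an error bound that contains $\eta/\veps+\veps$. The best choices of $r$ and $\veps$ give the orders $\sigma^{3/2}$ and $\sigma^{3/4}$.

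The purpose of this paper is to find the true limits in both problems, in a model that also allows noise of large norm. Let $\tau\le\sigma$ be the sub-Gaussian size of the noise in a single direction, and suppose that the manifold has $k$ bounded derivatives. We prove the following.
\begin{enumerate}[(i)]
\item Hidden distances can be recovered to order $\tau^k$, and no better. The norm $\sigma$ affects how many samples are needed, but it does not have to be small.
\item For $k\ge3$, eigenvalues can be recovered to order $\tau^{k+1}$, and no better. Thus the data determine the spectrum more accurately than they determine the distances.
\end{enumerate}

\subsection{Framework}
We observe
\[
y_i=x_i+z_i\in\R^d,\qquad i=1,\dots,n,
\]
where the pairs $(x_i,z_i)$ are independent copies of $(X,Z)$. The law $\mu$ of $X$ has a density $p$ with respect to the volume of an unknown $m$-dimensional manifold $\M$. The conditional law $\mu_x$ of $Z$ given $X=x$ is also unknown, and it may depend on $x$ in any measurable way.

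The first target is the hidden similarity $|x_i-x_j|$. The second is the $\ell$-th smallest eigenvalue $\lambda_\ell$, counted with multiplicity, of
\[
\Delta_\M u=-\frac1p\operatorname{div}(p^2\nabla u).
\]
This is the operator considered in \cite{GSY}. It is the limit of unnormalized graph Laplacians built on the clean points.

\subsection{Main Results}
Fix integers $m\ge1$ and $k\ge2$ and a number $L\ge1$. The first assumption quantifies the regularity of $\M$.

\begin{assumption}\label{a1}
$\M\subset\R^d$ is a smooth compact $m$-dimensional submanifold without boundary, of Euclidean diameter at most $L$. For each $x\in\M$ there is a smooth map $g_x:\{v\in T_x\M:|v|<1/L\}\to T_x\M^\perp$ with
\[
g_x(0)=0,\qquad Dg_x(0)=0,\qquad \|D^jg_x\|\le L\quad(2\le j\le k),
\]
such that the image of $\Psi_x(v):=x+v+g_x(v)$ lies in $\M$ and contains $\M\cap B(x,1/L)$.
\end{assumption}

Every smooth closed submanifold satisfies this for each $k$ and some $L$. The constant in \eqref{eq:old} involves the variation of the second fundamental form, so \cite{GSY} corresponds to $k=3$. The second assumption involves two noise parameters $0<\tau\le\sigma$.

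\begin{assumption}\label{a2}
\leavevmode
\begin{enumerate}[(i)]
\item The density $p$ is of class $C^2$ and $p\ge1/L$. Each $p\circ\Psi_x$ is bounded by $L$, as are its first two derivatives.
\item For each $x\in\M$, the vector $Z\sim\mu_x$ satisfies
\[
Z\in T_x\M^\perp,\qquad |Z|\le\sigma,\qquad \E e^{\langle v,Z\rangle}\le e^{\tau^2|v|^2/2}\quad\text{for all }v\in\R^d.
\]
\end{enumerate}
\end{assumption}

The last condition implies that $Z$ is centered. By Hoeffding's lemma, every centered $Z$ with $|Z|\le\sigma$ satisfies it with $\tau=\sigma$, so the noise model of \cite{GSY} is included. Noise that is uniform on the ball of radius $\sigma$ in $T_x\M^\perp$ satisfies it with $\tau=\sigma/\sqrt{d-m}$. Define
\begin{equation}\label{eq:h}
h:=\max\Big\{\tau,\ \Big(\frac{\sigma^2\log n}{n}\Big)^{\frac1{2k+m}},\ \Big(\frac{\log n}{n}\Big)^{\frac1m}\Big\},\qquad
\kappa:=\min\{\sigma,\tau\sqrt{\log n}\}.
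\end{equation}
Throughout, constants $c,C,c_0,\dots$ depend only on $m,k,L$, and on $\ell$ when eigenvalues are involved. The estimators may use $m,k,L,\sigma,\tau$.

\begin{assumption}\label{a3}
$n\ge3$ and $h+\kappa\le c_0$, for a sufficiently small constant $c_0>0$.
\end{assumption}

The first result concerns the iteration described in Subsection \ref{ss:alg}. It uses only principal component analysis and linear least squares, and its cost is polynomial in $n$ and $d$.

\begin{theorem}\label{thm1}
Under Assumptions \ref{a1}, \ref{a2} and \ref{a3}, the iteration returns a similarity $\hat\delta$ and points $\bar y_1,\dots,\bar y_n$ such that, with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:dist}
\big|\hat\delta(i,j)-|x_i-x_j|\big|\le Ch^{k-1}\big(\kappa+h|x_i-x_j|+h^k\big)\qquad\text{for all }i,j,
\end{equation}
and
\begin{equation}\label{eq:pos}
\max_i|\bar y_i-x_i|\le Ch^{k-1}(h+\kappa),\qquad \frac1n\sum_{i=1}^n|\bar y_i-x_i|^2\le Ch^{2k}.
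\end{equation}
Of Assumption \ref{a2}(i), only $1/L\le p\le L$ is needed.
\end{theorem}

\begin{remark}
Take $k=3$ and $\tau=\sigma$. The bound \eqref{eq:old} requires $\sigma\le r/3$ and $nr^{m+4}\ge c\log n$. Under these conditions $h\le Cr$, so \eqref{eq:dist} is at most $Cr^3$. The other two terms of \eqref{eq:old} disappear, and so does the restriction to nearby pairs. For large $n$ the error is $C\sigma^3$.
\end{remark}

\begin{remark}
The gain is larger in high dimension. Once $n/\log n\ge\sigma^2\tau^{-2k-m}$ we have $h=\tau$. The distances $|\bar y_i-\bar y_j|$ then have root mean square error at most $C\tau^k$ and maximal error at most $C\tau^k\sqrt{\log n}$. For uniform noise of any fixed norm, with $n$ a suitable power of $d$, the maximal error is $O(d^{-k/2}\sqrt{\log d})$. Assumption \ref{a3} even allows $\sigma$ of order $\sqrt{d/\log n}$, far beyond the reach and the diameter of $\M$. Note also that when $\kappa\ll h$, the bound \eqref{eq:dist} for nearby pairs is of smaller order than the bounds \eqref{eq:pos} on positions.
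\end{remark}

The spectral argument in \cite{GSY} needs only a uniform bound on the distance errors, so it applies to $\hat\delta$ with $\eta=Ch^{k-1}(h+\kappa)$. That route gives at best the order $\tau^{k/2}$. The second result more than doubles this exponent.

\begin{theorem}\label{thm2}
Let $k\ge3$ and $\ell\ge1$. Under Assumptions \ref{a1}, \ref{a2} and \ref{a3}, the estimator $\hat\lambda_\ell$ of Section \ref{s:spec} satisfies
\[
\E|\hat\lambda_\ell-\lambda_\ell|\le C\Big(h^{k+1}+n^{-1/2}+\Big(\frac{\log n}{n}\Big)^{\frac4{m+4}}\Big).
\]
\end{theorem}

No spectral gap is assumed. The third result shows that neither exponent of $\tau$ can be increased, whatever the sample size.

\begin{theorem}\label{thm3}
Let $m\ge1$, $k\ge2$ and $\ell\ge2$, and let $L$ be large enough in terms of $m,k,\ell$. There is $c>0$ such that, for all $d\ge m+6$, $n\ge2$, $\tau\le c$, $\sigma\ge\tau$ and $\rho\in[\tau,1]$,
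\begin{gather}
\inf_{\hat\delta}\ \sup\ \Prob\Big(\big|\hat\delta(1,2)-|x_1-x_2|\big|\ge c\tau^k\ \Big|\ |x_1-x_2|\le\rho\Big)\ge c,\label{eq:low1}\\
\inf_{\hat\lambda}\ \sup\ \E|\hat\lambda-\lambda_\ell|\ge c\big(\tau^{k+1}+n^{-1/2}\big).\label{eq:low2}
\end{gather}
The infima are over all estimators, and the suprema are over all models satisfying Assumptions \ref{a1} and \ref{a2}. Both bounds persist if, as in \cite{GSY}, each $\mu_x$ must have a density on $T_x\M^\perp$.
\end{theorem}

\begin{remark}\label{rem:minimax}
Let $\tau=\sigma$ and $k\ge3$. If $h>\sigma$, then \eqref{eq:h} gives $h^{2k+m-2}\le(\log n)/n$. The ratio $(k+1)/(2k+m-2)$ exceeds $1/2$ for $m\le3$ and is at least $4/(m+4)$ for $m\ge4$. Hence $h^{k+1}$ may be replaced by $\sigma^{k+1}$ in Theorem \ref{thm2}. In particular, for $m\le3$ and under the hypotheses of Theorems \ref{thm2} and \ref{thm3}, the minimax risk for $\lambda_\ell$ in the noise model of \cite{GSY} is of the exact order
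\[
\sigma^{k+1}+n^{-1/2}.
\]
\end{remark}

\subsection{Related and Future Work}
For bounded, centered, orthogonal noise, Aamari and Levrard \cite{AL} estimate $C^k$ manifolds by local polynomials, with a Hausdorff error bound that is linear in $\sigma$. The closest predecessor of Theorem \ref{thm1} is the work of Puchkin and Spokoiny \cite{PS}. They recover the hidden points on a $C^2$ manifold when $\sigma\le Cn^{-2/(3m+8)}$, by alternating between points and tangent planes while the bandwidth shrinks geometrically. (The bound stated in the arXiv version of their Theorem 1 can fall below $\sigma^2$ at bandwidths much smaller than $\sigma$. By Theorem \ref{thm3} with $k=2$, it cannot hold uniformly over the class in that range.) We borrow their shrinking schedule. Repeated polynomial regression over estimated planes appears in Aizenbud and Sober \cite{AS}. There, as in \cite{GPVW}, the noise has a prescribed uniform law, which makes consistent estimation possible at a fixed noise level. All of these works take $\sigma$ below the reach.

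Isotropic Gaussian noise is a different model, because its law is specified and it has a tangential component. See \cite{FILN,SWLAW,QY}. Global principal component analysis is used as a first step in \cite{FILN}, and we use it in the same way.

On the spectral side, Ageev and Aizenbud \cite{AA} prove an eigenvalue error $O(\veps+\eta/\veps)$ for graph Laplacians on points displaced by at most $\eta$, and apply it after denoising. For clean samples from a known manifold with a density of smoothness $s$, Chaubet and Divol \cite{CD} obtain the minimax eigenvalue rate $n^{-1/2}+n^{-4s/(4s+m)}$. Our estimator follows the standard semiparametric recipe of correcting a pilot estimate to first order on fresh data. The new point is that this correction also gains one power of the noise level.

When $\sigma$ is below the reach, our assumptions make $\M$ a principal manifold of the data in the sense of Hastie and Stuetzle \cite{HS}. Duchamp and Stuetzle \cite{DS} found planar distributions with several principal curves that oscillate around one another. The example behind Theorem \ref{thm3} is a quantitative instance of that phenomenon.

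Some questions remain. We do not claim that the dependence on $n$ is optimal, except in Remark \ref{rem:minimax}. The pilot in Theorem \ref{thm2} is found by a search over the model class, and we do not claim that this search is efficient. We do not know whether an $\veps$-graph Laplacian on the points $\bar y_i$ attains the order $\tau^{k+1}$.

\subsection{Outline}
Section \ref{s:dist} describes the iteration and proves Theorem \ref{thm1}. Section \ref{s:spec} proves Theorem \ref{thm2}, and Section \ref{s:low} proves Theorem \ref{thm3}.

\section{Distance Approximation}\label{s:dist}

The iteration improves a denoising map one scale at a time. The noise enters a round in three ways. It correlates with the regression weights, it perturbs a projection onto an estimated tangent plane, and it causes sampling error. We will see that the first two effects are controlled by $\tau$, so that $\sigma$ matters only for the third.

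\subsection{Geometric and Probabilistic Preliminaries}
Let $P_x$ be the orthogonal projection onto $T_x\M$, and let $d_H$ denote the Hausdorff distance. For $x,x'\in\M$ and $0<s\le L$, the assumptions give
\begin{equation}\label{eq:geom}
|(I-P_x)(x'-x)|\le L|x'-x|^2,\quad \|P_x-P_{x'}\|\le C|x-x'|,\quad cs^m\le\mu(B(x,s))\le Cs^m.
\end{equation}
The first inequality implies that the reach of $\M$ is at least $1/(2L)$. Within distance $1/(4L)$ of $\M$, the nearest point projection is therefore well defined and $2$-Lipschitz. It sends $x+f$ to $x$ whenever $f\in T_x\M^\perp$ and $|f|\le1/(4L)$; see \cite[Theorems 4.8 and 4.18]{Fe}. We also need charts over approximate tangent planes.

\begin{lemma}\label{lem:chart}
Let $x_0\in\M$ and $a\in\R^d$, and let $U$ be a $d\times m$ matrix with orthonormal columns. Suppose that $|a-x_0|+\|UU^T-P_{x_0}\|\le\theta\le c$. Then there is a smooth $g:\{u\in\R^m:|u|<1/(2L)\}\to\ker U^T$ such that $\Psi(u):=a+Uu+g(u)$ takes values in $\M$, every $x\in\M\cap B(a,1/(2L))$ equals $\Psi(U^T(x-a))$, and
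\[
|g(0)|\le C|a-x_0|,\qquad\|Dg(u)\|\le C(\theta+|u|),\qquad\|D^jg\|\le C\quad(2\le j\le k).
\]
\end{lemma}

\begin{proof}
The map $\chi(v)=U^T(\Psi_{x_0}(v)-a)$ satisfies $|\chi(0)|\le|a-x_0|$. Since $\|Dg_{x_0}\|\le1$, its derivative is everywhere within $C\theta$ of a fixed isometry. Hence $\chi$ is injective and its image contains the ball of radius $1/(2L)$. Take $\Psi=\Psi_{x_0}\circ\chi^{-1}$. The bounds follow from the chain rule.
\end{proof}

Put $\gamma_0=n^{-2k-4}$. Let $Z\sim\mu_x$, let $\psi$ be any real random variable, and let $\Pi$ be a fixed orthogonal projection of rank at most $D$. Then
\begin{equation}\label{eq:noise}
|\E[\psi Z]|\le\tau(\E\psi^2)^{1/2},\qquad \E|\Pi Z|^2\le D\tau^2,\qquad\Prob(|\Pi Z|>C_D\kappa)\le\gamma_0.
\end{equation}
The first two bounds follow from $\E\langle v,Z\rangle^2\le\tau^2|v|^2$. The third combines $|Z|\le\sigma$ with the sub-Gaussian tail bound for each coordinate of $\Pi Z$.

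We use two dimension-free concentration inequalities for independent centered $W_1,\dots,W_N$ of norm at most $B$. If the $W_j$ are vectors, then by \cite[Theorem 3.5]{Pi},
\begin{equation}\label{eq:pinelis}
\Prob\Big(\Big|\sum_jW_j\Big|\ge t\Big)\le2e^{-t^2/(2NB^2)}.
\end{equation}
If they are symmetric matrices with $\sum_j\E W_j^2\preceq V$, and $t\ge\|V\|^{1/2}+B/3$, then by \cite[Theorem 7.7.1]{Tr},
\begin{equation}\label{eq:tropp}
\Prob\Big(\Big\|\sum_jW_j\Big\|\ge t\Big)\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Bt/3}\Big).
\end{equation}
Below, \emph{with high probability} means with probability at least $1-Cn^{-4}$. Note that Assumption \ref{a3} forces $n$ to be large.

\subsection{The Iteration}\label{ss:alg}
Split the data into two halves. From each half we build a map $\R^d\to\R^d$, which is then applied to the other half. Ties are broken by any fixed measurable rule. The constants $D,C_*,r_0,C_1$ are chosen in the proofs.

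The initial map $F_0$ uses $\lfloor n/8\rfloor$ observations. It is the orthogonal projection onto the affine space through their mean that is spanned by the top $D$ eigenvectors of their sample covariance. If $D\ge d$, it is the identity.

A \emph{round at scale $r$} turns a map $F$ into a map $F^+$. It uses two fresh batches, each of size
\[
N(r)=\big\lceil C_*(1+\sigma^2r^{-2k})r^{-m}\log n\big\rceil .
\]
Write $\xi_j=F(y_j)$ and $\vartheta=1/(20\sqrt m)$.
\begin{enumerate}[(a)]
\item \emph{Centers and planes.} The centers are a maximal $\vartheta r$-separated subset of the points $\xi_j$ of the first batch. For a center $a$, let $U_a$ consist of $m$ top orthonormal eigenvectors of $\sum_{a'}(a'-a)(a'-a)^T$, the sum being over centers $a'\in B(a,r)$. Put $u_a(\xi)=U_a^T(\xi-a)$ and $Q_a=I-U_aU_a^T$.
\item \emph{Patches.} Let $\hat g_a:\R^m\to\ker U_a^T$ be a polynomial of degree at most $k-1$ that minimizes
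\[
\sum_jw_a(\xi_j)\,\big|Q_a(y_j-a)-\hat g_a(u_a(\xi_j))\big|^2,\qquad w_a(\xi):=(1-|\xi-a|/r)_+,
\]
where the sum is over the second batch. Put $\hat\Psi_a(u)=a+U_au+\hat g_a(u)$ and $\hat\M=\bigcup_a\{\hat\Psi_a(u):|u|\le r\}$.
\item \emph{Projection.} Given $y\in\R^d$, let $a$ be the center nearest to $F(y)$, let $u=u_a(F(y))$, and let $\hat P(y)$ be the orthogonal projection onto the range of $D\hat\Psi_a(u)$. Set
\[
F^+(y)=\hat\Psi_a(u)+\hat P(y)\big(y-\hat\Psi_a(u)\big).
\]
\end{enumerate}
In (b), the weights and covariates come from the denoised points, while the responses are the raw observations.

Starting from $F_0$, run rounds at the scales $r_t=2^{-t}r_0$ for $t=1,\dots,T$, where $T$ is the last index with $r_T\ge C_1h$. Call the resulting maps $F_t$. For $y_i$ in the other half put $\bar y_i=F_T(y_i)$, and let $\hat P_i=\hat P(y_i)$ be the projection from the last round. Finally set $\hat\delta(i,i)=0$ and, for $i<j$,
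\[
\hat\delta(i,j)=\hat\delta(j,i)=
\begin{cases}
|\bar y_i-\bar y_j|&\text{if }|\bar y_i-\bar y_j|>h^{k/2},\\
|\hat P_i(\bar y_i-\bar y_j)|&\text{otherwise.}
\end{cases}
\]

\subsection{Bounding the Initial Error}

\begin{lemma}\label{lem:init}
With high probability, $F_0$ has the following property. For each $x\in\M$ and an independent $Z\sim\mu_x$, with probability at least $1-\gamma_0$,
\[
|F_0(x+Z)-x|\le C\big(D^{-1}+\sqrt h\big)^{1/(m+2)}+C_D\kappa .
\]
\end{lemma}

\begin{proof}
Let $N=\lfloor n/8\rfloor$, $\tilde y_j=y_j-\E X$ and $B=(L+\sigma)^2$. Then $|\tilde y_j|^2\le B$, and $B\log n/n\le Ch$ by \eqref{eq:h}. The matrix $\Sigma=\E\tilde y_j\tilde y_j^T=\operatorname{Cov}X+\E ZZ^T$ is within $\tau^2$ of $\operatorname{Cov}X$. Apply \eqref{eq:pinelis} to $\tilde y_j$. Apply \eqref{eq:tropp} to $\tilde y_j\tilde y_j^T-\Sigma$ with $V=NB(\Sigma+e_1e_1^T)$, where $e_1$ is a unit vector. Here $NB\le\|V\|\le CNB$ and $\operatorname{tr}V/\|V\|\le B+1\le n$. With high probability, the sample mean $\hat y$ and the sample covariance $\hat\Sigma$ therefore satisfy
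\[
|\hat y-\E X|+\|\hat\Sigma-\operatorname{Cov}X\|\le C\sqrt h .
\]
Let $\Pi$ project onto the top $D$ eigenvectors of $\hat\Sigma$, and let $v\in\ker\Pi$ be a unit vector. Since $\operatorname{tr}\operatorname{Cov}X\le L^2$, Weyl's inequality gives $\operatorname{Var}\langle v,X\rangle\le L^2/D+C\sqrt h$. If $|\langle v,x-\E X\rangle|=s$ for some $x\in\M$, then integrating over $B(x,s/2)$ and using \eqref{eq:geom} gives $\operatorname{Var}\langle v,X\rangle\ge cs^{m+2}$. Hence
\[
\sup_{x\in\M}|(I-\Pi)(x-\hat y)|\le C(D^{-1}+\sqrt h)^{1/(m+2)}.
\]
Since $F_0(x+Z)-x=\Pi Z-(I-\Pi)(x-\hat y)$, the claim follows from \eqref{eq:noise}.
\end{proof}

\subsection{Bounding the Error of One Round}
For a constant $A\ge2$, put $E_r=Ar^{k-1}(r+\kappa)$.

\begin{definition}
A map $F$ is \emph{$(r,\gamma)$-accurate} if, for every $x\in\M$ and $Z\sim\mu_x$,
\[
\Prob\big(|F(x+Z)-x|>E_r\big)\le\gamma,\qquad \E\min\{|F(x+Z)-x|,E_r\}^2\le A^2r^{2k}.
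\]
\end{definition}

If $\tau\le r$ and $\gamma\le n\gamma_0$, then
\begin{equation}\label{eq:rare}
E_r\le Ar^k(1+\sqrt{\log n}),\qquad E_r^2\gamma\le\tfrac12A^2r^{2k}.
\end{equation}

\begin{proposition}\label{prop:round}
There are constants $C_*,A,c_1$ with the following property. Suppose that $r+\kappa+\tau/r\le c_1$, that $N(r)\le n$, and that $F$ is $(2r,\gamma)$-accurate with $\gamma\le n\gamma_0$. Then, with high probability over the two batches:
\begin{enumerate}[(i)]
\item $d_H(\hat\M,\M)\le Cr^k$.
\item $F^+$ is $(r,\gamma+\gamma_0)$-accurate.
\item For each $x\in\M$ and $y=x+Z$ with $Z\sim\mu_x$, with probability at least $1-\gamma-\gamma_0$, the projection $\hat P=\hat P(y)$ satisfies
\[
|\hat P(F^+(y)-x)|\le C\kappa r^{k-1},\quad|(I-\hat P)(F^+(y)-x)|\le Cr^k,\quad\|\hat P-P_x\|\le Cr^{k-1}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
In this proof the constants $C$ do not depend on $A$ or $C_*$. We choose first $C_*$, then $A$, and then $c_1$. Write
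\[
N=N(r),\qquad E=E_{2r},\qquad e=A(2r)^k,\qquad\theta=r+E/r.
\]
We have $E\le2^kAr^{k-1}(r+\kappa)$ and $k\ge2$. Taking $c_1$ small therefore makes $\theta$ as small as we wish, and gives
\begin{equation}\label{eq:small}
E\le r^{k-1},\qquad(\theta+\tau/r)e\le r^k,\qquad\theta E\le r^k+\sigma .
\end{equation}
With high probability, all the events $\G_j=\{|\xi_j-x_j|\le E\}$ occur.

\emph{Step 1: centers and planes.} Since $Nr^m\ge C_*\log n$, a union bound over a net and \eqref{eq:geom} show that the hidden points of the first batch are $\vartheta r$-dense in $\M$ with high probability. Then every point of $\M$ is within $3\vartheta r$ of a center. The hidden points of distinct centers are $\vartheta r/2$-separated, so any ball of radius $r$ contains at most $C$ centers.

Fix a center $a$ with hidden point $x_0$. By \eqref{eq:geom}, each center $a'\in B(a,r)$ satisfies $|(I-P_{x_0})(a'-a)|\le C\theta r$. The range of $U_a$ minimizes the sum of squared distances to the vectors $a'-a$, so also $|Q_a(a'-a)|\le C\theta r$.

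Let $v_1,\dots,v_m$ be an orthonormal basis of $T_{x_0}\M$, and choose centers $a_l$ within $3\vartheta r$ of $\Psi_{x_0}(rv_l/2)$. Then $|a_l-a-rv_l/2|\le4\vartheta r$. Thus $a_l\in B(a,r)$, and the matrix with columns $a_l-a$ has least singular value at least $r/2-4\vartheta\sqrt m\,r\ge r/4$. Its range is an $m$-dimensional space at angle at most $C\theta$ from both $T_{x_0}\M$ and the range of $U_a$. Hence $\|U_aU_a^T-P_{x_0}\|\le C\theta$. Lemma \ref{lem:chart} now provides a chart $\Psi_a(u)=a+U_au+g_a(u)$ with
\begin{equation}\label{eq:slope}
|g_a(u)|\le C\theta r,\qquad\|Dg_a(u)\|\le C\theta\qquad(|u|\le2r).
\end{equation}

\emph{Step 2: patches.} Condition on the first batch. We claim that, with high probability, all centers satisfy
\begin{equation}\label{eq:patch}
\sup_{|u|\le r}\|D^j(\hat g_a-g_a)(u)\|\le Cr^{k-j},\qquad j=0,1,2.
\end{equation}
This implies (i). Fix $a$ and drop it from the subscripts. Each concentration bound below fails with probability at most $Cn^{-5}$, which allows a union bound over the centers.

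For multi-indices with $|\alpha|\le2k-2$, put $\varphi_\alpha(\xi)=w(\xi)(u(\xi)/r)^\alpha$. These functions are bounded by $1$, are $C/r$-Lipschitz, and vanish outside $B(a,r)$. Let $\tilde g$ be the Taylor polynomial of $g$ at $0$ of degree $k-1$. By the normal equations, the coefficients $\beta_\alpha$ of $\hat g-\tilde g$ in the basis $(u/r)^\alpha$, $|\alpha|\le k-1$, solve
\begin{equation}\label{eq:normal}
\sum_{\alpha'}\Gamma_{\alpha\alpha'}\beta_{\alpha'}=\frac1{Nr^m}\sum_j\varphi_\alpha(\xi_j)R_j,\qquad
\Gamma_{\alpha\alpha'}=\frac1{Nr^m}\sum_j\varphi_{\alpha+\alpha'}(\xi_j),
\end{equation}
where $R_j=Q(y_j-a)-\tilde g(u(\xi_j))$.

We first bound $\Gamma$ from below. By Bernstein's inequality, at most $CNr^m$ of the points $x_j$ lie in $B(a,2r)$. Let $\Gamma^*$ be $\Gamma$ with $x_j$ in place of $\xi_j$. On $\bigcap_j\G_j$ we have $\|\Gamma-\Gamma^*\|\le CE/r$. By \eqref{eq:slope}, $w(\Psi(u))\ge1/2$ for $|u|\le r/4$. Since $p\ge1/L$ and the monomials are linearly independent on a ball, $\E\Gamma^*\succeq cI$. Bernstein's inequality gives $\|\Gamma^*-\E\Gamma^*\|\le CC_*^{-1/2}$. Thus $\|\Gamma^{-1}\|\le C$ when $C_*$ is large and $\theta$ is small.

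For the right-hand side of \eqref{eq:normal}, let $V_j=\mathbf 1_{\G_j}\varphi_\alpha(\xi_j)R_j$. This vanishes unless $x_j\in B(a,2r)$. When it does not vanish, \eqref{eq:slope} and Taylor's theorem give
\[
|R_j-Qz_j|=|g(u(x_j))-\tilde g(u(\xi_j))|\le C(\theta|\xi_j-x_j|+r^k).
\]
In particular $|V_j|\le C(\sigma+r^k)$, by \eqref{eq:small}. Since $z_j$ is conditionally centered, the first bound in \eqref{eq:noise} gives
\[
\big|\E[\mathbf 1_{\G_j}\varphi_\alpha(\xi_j)z_j\mid x_j]\big|
=\big|\E[(\mathbf 1_{\G_j}\varphi_\alpha(\xi_j)-\varphi_\alpha(x_j))z_j\mid x_j]\big|
\le\tau\big(Ce/r+\sqrt\gamma\big).
\]
The condition $N\le n$ implies $r\ge1/n$, so $\tau\sqrt\gamma\le r^k$. Using \eqref{eq:small} again,
\[
|\E[V_j\mid x_j]|\le C\big((\theta+\tau/r)e+r^k\big)\le Cr^k.
\]
Now apply \eqref{eq:pinelis} conditionally on the hidden points, to the at most $CNr^m$ indices with $x_j\in B(a,2r)$. By the choice of $N$,
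\[
\Big|\frac1{Nr^m}\sum_jV_j\Big|\le Cr^k+C(\sigma+r^k)\sqrt{\frac{\log n}{Nr^m}}\le Cr^k.
\]
Hence $|\beta_\alpha|\le Cr^k$, and \eqref{eq:patch} follows.

\emph{Step 3: projection.} Fix both batches and a point $x\in\M$. Let $\Pi$ project onto the span of the coefficients of $\hat g_a$ and the ranges of $Dg_a(u_a(x))$, over all centers $a\in B(x,r)$. This projection has rank at most $C$ and does not depend on $Z$. Put $\zeta=|\Pi Z|$ and $y=x+Z$.

Suppose that $|F(y)-x|\le E$, which has probability at least $1-\gamma$. The center $a$ selected in (c) then lies in $B(x,r)$. The points $u=u_a(F(y))$ and $u^*=u_a(x)$ lie in $B(0,r)$, and $|u-u^*|\le E\le r^{k-1}$. By the definition of $F^+$,
\[
F^+(y)-x=(I-\hat P)(\hat\Psi_a(u)-x)+\hat PZ.
\]
By \eqref{eq:patch}, $|\hat\Psi_a(u^*)-x|\le Cr^k$ and $\|D^2\hat\Psi_a\|\le C$ on $B(0,r)$. Expanding $\hat\Psi_a$ at $u$ shows that the first term has norm at most $C(r^k+E^2)\le Cr^k$. Also by \eqref{eq:patch},
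\[
\|D\hat g_a(u)-Dg_a(u^*)\|\le Cr^{k-1},
\]
and so $\|\hat P-P_x\|\le Cr^{k-1}$. Finally, $D\hat\Psi_a^TD\hat\Psi_a\succeq I$, and $D\Psi_a(u^*)^TZ=0$ because the noise is orthogonal to $\M$. Therefore
\[
|\hat PZ|\le|D\hat\Psi_a(u)^TZ|=\big|(D\hat g_a(u)-Dg_a(u^*))^TZ\big|\le Cr^{k-1}\zeta .
\]
By \eqref{eq:noise}, $\zeta\le C\kappa$ with probability at least $1-\gamma_0$. This proves (iii) and, for large $A$, the probability bound in (ii). Since $\E\zeta^2\le C\tau^2\le Cr^2$, the bound \eqref{eq:rare} gives
\[
\E\min\{|F^+(y)-x|,E_r\}^2\le Cr^{2k}+E_r^2\gamma\le A^2r^{2k}
\]
for large $A$. This completes the proof of (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
Set $r_0=c_1/3$. Choose $D$ large and then $c_0$ small, so that $\kappa\le c_1/3$ and the bound in Lemma \ref{lem:init} is at most $r_0^k$. By \eqref{eq:rare}, $F_0$ is then $(r_0,\gamma_0)$-accurate with high probability.

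The batch sizes grow geometrically, so \eqref{eq:h} gives $\sum_{t\le T}2N(r_t)\le C(C_1^{-m}n+1)$. Choose $C_1\ge3/c_1$ so that this is at most $n/4$. For small $c_0$ we have $1\le T\le\log_2n$ and $C_1h\le r_T<2C_1h$. By induction, with probability at least $1-Cn^{-3}$, each $F_t$ is $(r_t,(t+1)\gamma_0)$-accurate and the conclusions of Proposition \ref{prop:round} hold in the last round.

Condition on this, and apply $F_T$ to the other half of the data. The variables $\min\{|\bar y_i-x_i|,E_{r_T}\}^2$ are independent, have mean at most $Ch^{2k}$, and are bounded by $Ch^{2k}\log n$. Hoeffding's inequality and a union bound, applied to both halves, give \eqref{eq:pos}. By (iii), on an event of probability at least $1-n^{-2}$ we have both \eqref{eq:pos} and, for all $i$,
\[
\bar y_i-x_i=\nu_i+t_i,\quad\hat P_i\nu_i=0,\quad|\nu_i|\le Ch^k,\quad|t_i|\le C\kappa h^{k-1},\quad\|\hat P_i-P_{x_i}\|\le Ch^{k-1}.
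\]

Fix $i<j$. Put $\rho=|x_i-x_j|$ and $\Delta=x_i-x_j+\nu_i-\nu_j$, so that $|\bar y_i-\bar y_j-\Delta|\le C\kappa h^{k-1}$. By \eqref{eq:geom}, for $l\in\{i,j\}$,
\begin{equation}\label{eq:chord}
|(I-\hat P_l)(x_i-x_j)|\le C\rho(\rho+h^{k-1}),\qquad\|\hat P_i-\hat P_j\|\le C(\rho+h^{k-1}).
\end{equation}
By \eqref{eq:pos} and $k\ge2$, the numbers $\rho$ and $|\bar y_i-\bar y_j|$ differ by at most $h^{k/2}/2$ when $c_0$ is small.

If $|\bar y_i-\bar y_j|>h^{k/2}$, then $\rho\ge h^{k/2}/2$. Expanding $|\Delta|^2$ and using \eqref{eq:chord} gives
\[
\big||\Delta|-\rho\big|\le\frac{\big||\Delta|^2-\rho^2\big|}{\rho}\le C(\rho+h^{k-1})h^k+C\frac{h^{2k}}\rho\le C(\rho+h^{k-1})h^k.
\]
Otherwise $\rho\le2h^{k/2}$. Since $\hat P_i\Delta=\hat P_i(x_i-x_j)-(\hat P_i-\hat P_j)\nu_j$, the bounds \eqref{eq:chord} give
\[
\big||\hat P_i\Delta|-\rho\big|\le C\rho(\rho+h^{k-1})^2+C(\rho+h^{k-1})h^k\le C(\rho+h^{k-1})h^k.
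\]
In both cases \eqref{eq:dist} follows. \qed

\section{From Regularized Points to Spectral Estimates}\label{s:spec}

In this section we prove Theorem \ref{thm2}. We choose a pilot model close to the true one and expand the true Dirichlet form around it. The linear terms of the expansion are expectations over $X$, and we estimate them with a noise bias of order $\tau h^k$.

Build $F=F_T$ and $\hat\M$ from the first half of the data, and condition on the success of this construction. Write $E=E_{r_T}$. From the second half take two batches of size $N=\lfloor n/5\rfloor$. Put
\[
b=\max\big\{h^{k/3},\ (\log n/n)^{1/(m+4)}\big\}.
\]
Since $k\ge3$ and $c_0$ is small,
\begin{equation}\label{eq:b}
E\le h^{k-1}\le b^2,\qquad h^k\le b^3,\qquad b^4\le h^{k+1}+(\log n/n)^{4/(m+4)}.
\end{equation}
It therefore suffices to obtain the error $C(n^{-1/2}+\tau h^k+b^4)$.

\subsection{The Pilot Model}
Let $K(v)=c_m(1-|v|^2)_+$, normalized to have integral one over $\R^m$. With the first batch, define
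\[
\hat p(x)=\frac1{Nb^m}\sum_jK\Big(\frac{x-F(y_j)}b\Big),\qquad x\in\R^d.
\]

\begin{lemma}\label{lem:kde}
With high probability, $|\hat p(x')-p(x)|\le C(b^2+|x'-x|/b)$ for all $x\in\M$ and $x'\in B(x,b)$.
\end{lemma}

\begin{proof}
Let $p^*$ be the same sum with $x_j$ in place of $F(y_j)$. In the chart $\Psi_x$, the volume element is $1+O(|v|^2)$ and $|\Psi_x(v)-x|^2=|v|^2+O(|v|^4)$. The linear part of $p\circ\Psi_x$ integrates to zero against $K$. Hence $\E p^*(x)=p(x)+O(b^2)$. The function $p^*$ is $Cb^{-m-1}$-Lipschitz, so Bernstein's inequality on a net of polynomial size gives
\[
\sup_\M|p^*-p|\le Cb^2+C\sqrt{\log n/(nb^m)}\le Cb^2.
\]
Put $s_j=\min\{|F(y_j)-x_j|,E\}$. With high probability $s_j=|F(y_j)-x_j|$ for all $j$, and then
\[
|\hat p(x')-p^*(x)|\le\frac C{Nb^{m+1}}\sum_j(|x'-x|+s_j)\mathbf 1\{|x_j-x|\le3b\}.
\]
We have $\E[s_j^2\mid x_j]\le Ch^{2k}$, $s_j\le Ch^k\sqrt{\log n}$ and $Nb^m\ge c\log^2n$. Apply Bernstein's inequality to the balls of radius $4b$ around a $b$-net of $\M$. It bounds the last sum by $CNb^m(|x'-x|+h^k)$, uniformly in $x$. Since $h^k\le b^3$, the lemma follows.
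\end{proof}

Let $\mathcal C$ be the class of pairs $(\M,p)$ satisfying Assumptions \ref{a1} and \ref{a2}(i). Fix a sequence in $\mathcal C$ that is dense for the Hausdorff distance between the graphs $\{(x,p(x)):x\in\M\}\subset\R^{d+1}$. The \emph{pilot} $(\M',p')$ is the first term of the sequence with
\[
d_H(\M',\hat\M)<C_2h^k,\qquad\max_{\M'}|p'-\hat p|<C_2b^2.
\]
These conditions are open. For large $C_2$ the true pair satisfies them, by Proposition \ref{prop:round}(i) and Lemma \ref{lem:kde}. So the pilot exists on the event of Lemma \ref{lem:kde}, on which we now condition.

Let $\pi'$ be a measurable nearest point map onto $\M'$. Let $P'_{x'}$ and $\Psi'_{x'}$ be the tangent projections and charts of $\M'$, let $\II$ be its second fundamental form, and let $H=\operatorname{tr}\II$. For a normal vector $f$, define $S_f$ by $\langle S_fv,w\rangle=\langle\II(v,w),f\rangle$. Gradients and integrals below are taken on $\M'$.

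\begin{lemma}\label{lem:graph}
The map $\pi':\M\to\M'$ is a diffeomorphism. Its inverse is $\Phi(x')=x'+f(x')$, where $f$ is a normal field with $|f|\le Ch^k$ and $\|Df\|\le Ch^{k-1}$. Moreover, $\|P_{\Phi(x')}-P'_{x'}\|\le Ch^{k-1}$ and $|p\circ\Phi-p'|\le Cb^2$.
\end{lemma}

\begin{proof}
We have $d_H(\M,\M')\le Ch^k$. Fix $x'\in\M'$ and a nearest point $x_0\in\M$. For a unit vector $v\in T_{x'}\M'$ and $s=h^{k/2}$, the point $\Psi'_{x'}(sv)$ is within $Ch^k$ of $\M$. By \eqref{eq:geom}, $s|(I-P_{x_0})v|\le C(h^k+s^2)$. Hence $\|P_{x_0}-P'_{x'}\|\le Ch^{k/2}$.

By Lemma \ref{lem:chart}, near $x'$ both manifolds are graphs over $x'+T_{x'}\M'$. On a ball of fixed radius, the difference $\psi$ of the two graph functions satisfies $|\psi|\le Ch^k$ and $\|D^k\psi\|\le C$. Its Taylor polynomial of degree $k-1$ at $0$ is then bounded by $Ch^k$ on $B(0,h)$. Thus $\|D\psi(0)\|\le Ch^{k-1}$.

Put $f(x')=\psi(0)$. The point $x=x'+f(x')$ projects to $x'$, and by the graph representation it is the only point of $\M$ that does. Its tangent space satisfies $\|P_x-P'_{x'}\|\le Ch^{k-1}$. The differential of $\pi'$ at $x$ is $(I-S_f)^{-1}P'_{x'}$, which on $T_x\M$ is within $Ch^{k-1}$ of the inclusion. So $\pi'$ is a diffeomorphism and $\|Df\|\le Ch^{k-1}$. The bound on the densities follows from Lemma \ref{lem:kde} and $h^k\le b^3$.
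\end{proof}

\subsection{Linearizing the Eigenvalue Problem}
The pilot eigenvalues $\lambda'_j$ are the min--max values of $\cA'/\cB'$ on $H^1(\M')$, where
\[
\cA'(u,v)=\int p'^2\langle\nabla u,\nabla v\rangle,\qquad\cB'(u,v)=\int p'uv.
\]
The metric of $\M$, pulled back by $\Phi$, is $\mathsf g=I-2S_f+Df^TDf$. Its volume factor is $J=1-\langle H,f\rangle+O(h^{2k-2})$. The variable $X'=\pi'(X)$ has density $q=(p\circ\Phi)J=p'+O(b^2)$. The true eigenvalues $\lambda_j$ are the min--max values of $\cA/\cB$, where
\[
\cA(u,v)=\int q^2J^{-1}\langle\mathsf g^{-1}\nabla u,\nabla v\rangle,\qquad\cB(u,v)=\int quv.
\]
In particular,
\begin{equation}\label{eq:forms}
|(\cA-\cA')(u,v)|\le Cb^2\|\nabla u\|_2\|\nabla v\|_2,\qquad|(\cB-\cB')(u,v)|\le Cb^2\|u\|_2\|v\|_2.
\end{equation}

For a function $G$ and a normal field $\phi$ on $\M'$, define
\[
\cL(G,\phi)=\E\big[G(X')+\langle\phi(X'),X-X'\rangle\big]=\int(G+\langle\phi,f\rangle)\,q.
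\]
We have $q^2=2p'q-p'^2+O(b^4)$ and, by \eqref{eq:b}, $J^{-1}\mathsf g^{-1}=I+2S_f+\langle H,f\rangle I+O(b^4)$. In the terms that contain $f$, replacing $q^2$ by $p'q$ costs $O(h^kb^2)=O(b^4)$. Therefore
\begin{equation}\label{eq:linear}
\cA(u,v)=\cL(G_{uv},\phi_{uv})-\cA'(u,v)+O\big(b^4\|\nabla u\|_2\|\nabla v\|_2\big),\qquad\cB(u,v)=\cL(uv,0),
\end{equation}
where
\[
G_{uv}=2p'\langle\nabla u,\nabla v\rangle,\qquad\phi_{uv}=p'\big(2\II(\nabla u,\nabla v)+\langle\nabla u,\nabla v\rangle H\big).
\]

Next we reduce to a trial space of bounded dimension. Testing with $\ell$ disjointly supported bumps shows that the $\ell$-th eigenvalue is at most a constant $\Lambda$ throughout $\mathcal C$. In the other direction, cover $\M'$ by at most $Ct^{-m}$ chart balls of small radius $t$ with bounded overlap. By the Poincar\'e inequality, a function with mean zero on each ball satisfies $\|u\|_2\le Ct\|\nabla u\|_2$. Hence $\lambda'_j\to\infty$ uniformly over $\mathcal C$, and there is a constant integer $\ell'\ge\ell$ with $\lambda'_{\ell'+1}\ge\Lambda+1$. Let $\mathcal U$ be the span of $\cB'$-orthonormal eigenfunctions $u_1,\dots,u_{\ell'}$ for $\lambda'_1,\dots,\lambda'_{\ell'}$. The next lemma is the usual quadratic error bound for the Rayleigh--Ritz method.

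\begin{lemma}\label{lem:ritz}
The $\ell$-th min--max value $\tilde\lambda_\ell$ of $\cA/\cB$ on $\mathcal U$ satisfies $0\le\tilde\lambda_\ell-\lambda_\ell\le Cb^4$.
\end{lemma}

\begin{proof}
The lower bound is the min--max principle. By the same principle and \eqref{eq:forms}, $|\lambda_\ell-\lambda'_\ell|\le Cb^2$. The form $\mathcal Q=\cA-\lambda_\ell\cB$ is nonpositive on some $\ell$-dimensional space. Write an element of that space as $u+v$, with $u\in\mathcal U$ and $v$ $\cB'$-orthogonal to $\mathcal U$. Then $\cA'(u,v)=\cB'(u,v)=0$ and $\cA'(v,v)\ge(\lambda'_\ell+1)\cB'(v,v)$. By \eqref{eq:forms},
\[
\mathcal Q(v,v)\ge c\|v\|_{H^1}^2,\qquad|\mathcal Q(u,v)|\le Cb^2\|u\|_{H^1}\|v\|_{H^1}.
\]
The first inequality shows that $u=0$ forces $v=0$, so the components $u$ fill an $\ell$-dimensional subspace of $\mathcal U$. On this subspace,
\[
\mathcal Q(u,u)\le2|\mathcal Q(u,v)|-\mathcal Q(v,v)\le Cb^4\|u\|_{H^1}^2\le Cb^4\cB(u,u).
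\]
This gives the upper bound.
\end{proof}

\subsection{Bounding the Bias of the Correction}
To estimate $\cL(G,\phi)$, we expand to first order at the regularized point and evaluate the expansion at the raw observation:
\[
\Upsilon(y)=G(\xi)+\langle\nabla G(\xi)+\phi(\xi),\,y-\xi\rangle,\qquad\xi=\pi'(F(y)).
\]
Let $\hat\cL(G,\phi)$ be the average of $\Upsilon(y_j)$ over the last batch. H\"older and Lipschitz norms on $\M'$ are understood in the charts $\Psi'_{x'}$ restricted to $|v|<1/(2L)$, uniformly in $x'$.

\begin{proposition}\label{prop:bias}
Suppose that $\|G\|_{C^{1,1/2}}+\|\phi\|_{C^{0,1}}\le C$. Let $Y=X+Z$ be a fresh observation, and let $\G=\{|F(Y)-X|\le E\}$. Then
\[
\big|\E[\Upsilon(Y)\mathbf 1_\G]-\cL(G,\phi)\big|\le C\big(\tau h^k+h^{3k/2}+n^{-1}\big),\qquad\E[\Upsilon(Y)^2\mathbf 1_\G]\le C.
\]
\end{proposition}

\begin{proof}
Condition on $X=x$. Put $x'=\pi'(x)$, $V=\nabla G+\phi$ and $s=|\xi-x'|\mathbf 1_\G$. Since $\pi'$ is $2$-Lipschitz near $\M'$, we have $s\le2E$ and $\E s^2\le Ch^{2k}$. On $\G$, Taylor's theorem and \eqref{eq:geom} give
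\begin{align*}
G(\xi)+\langle V(\xi),x'-\xi\rangle&=G(x')+O(s^{3/2}),\\
\langle V(\xi),x-x'\rangle&=\langle\phi(x'),x-x'\rangle+O(sh^k).
\end{align*}
The second line uses that $x-x'$ is normal at $x'$ and has norm at most $Ch^k$. Consequently, on $\G$,
\begin{equation}\label{eq:expand}
\Upsilon(Y)=G(x')+\langle\phi(x'),x-x'\rangle+\langle V(x'),Z\rangle+\langle V(\xi)-V(x'),Z\rangle+O(s^{3/2}+sh^k).
\end{equation}
The first two terms average to $\cL(G,\phi)$ over $x$, and the third is centered. Inserting $\mathbf 1_\G$ changes the expectation of these three terms by at most $C\Prob(\G^c)^{1/2}\le C/n$. The remainder has expectation at most $Ch^{3k/2}$.

It remains to bound the fourth term, in which $\xi$ depends on $Z$. In the chart $\Psi'=\Psi'_{x'}$, write $\nabla G\circ\Psi'=\sum_l\alpha_l\,\partial_l\Psi'$. The coefficients $\alpha_l$ are bounded in $C^{0,1/2}$. Let $W$ range over the $m+1$ Lipschitz maps $\partial_1\Psi',\dots,\partial_m\Psi',\phi\circ\Psi'$, and define
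\[
\omega(t)=\sum_W\ \sup_{|v|\le\min\{t,2E\}}|\langle W(v)-W(0),Z\rangle|.
\]
Then
\begin{equation}\label{eq:fourth}
|\langle V(\xi)-V(x'),Z\rangle|\mathbf 1_\G\le C\big(s^{1/2}|P'_{x'}Z|+\omega(s)\big).
\end{equation}
Since $P'_{x'}Z=P'_{x'}(I-P_x)Z$, Lemma \ref{lem:graph} gives $\E|P'_{x'}Z|^2\le C\tau^2h^{2k-2}$. The first term in \eqref{eq:fourth} thus has expectation at most $Ch^{k/2}\tau h^{k-1}\le C\tau h^k$.

Each process $v\mapsto\langle W(v),Z\rangle$ is indexed by an $m$-dimensional ball, and its increments are sub-Gaussian with parameter $C\tau|v-v'|$. Dudley's inequality in tail form \cite[Theorem 8.1.6]{Ve} gives $\Prob(\omega(t)>C\tau t(1+u))\le Ce^{-u^2}$ for $u\ge0$. Hence $\|\omega(t)\|_{L^4}\le C\tau t$. By the inequalities of H\"older and Chebyshev,
\begin{align*}
\E\omega(s)&\le\E\omega(h^k)+\sum_{j\ge0}\|\omega(2^{j+1}h^k)\|_{L^4}\,\Prob(s>2^jh^k)^{3/4}\\
&\le C\tau h^k\Big(1+\sum_{j\ge0}2^{j}2^{-3j/2}\Big)\le C\tau h^k.
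\end{align*}
This proves the bias bound. The second moment bound follows from \eqref{eq:expand}, \eqref{eq:fourth} and $\omega(s)\le\omega(2E)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
Define symmetric $\ell'\times\ell'$ matrices by
\[
\hat{\mathsf A}_{ij}=\hat\cL(G_{u_iu_j},\phi_{u_iu_j})-\cA'(u_i,u_j),\qquad\hat{\mathsf B}_{ij}=\hat\cL(u_iu_j,0).
\]
Let $\hat\lambda_\ell$ be the $\ell$-th smallest eigenvalue of $\hat{\mathsf B}^{-1}\hat{\mathsf A}$, truncated to $[0,\Lambda]$. Set $\hat\lambda_\ell=0$ if there is no pilot or if $\hat{\mathsf B}$ is not positive definite.

In each chart, $u_i$ solves a uniformly elliptic equation in divergence form. Its coefficients are bounded in $C^2$, because $k\ge3$ and $\lambda'_i\le C$. Local boundedness and interior Schauder estimates \cite[Chapters 6 and 8]{GT} give $\|u_i\|_{C^{2,1/2}}\le C\|u_i\|_2\le C$. The form $\II$ is Lipschitz, again because $k\ge3$. So Proposition \ref{prop:bias} applies to every entry of $\hat{\mathsf A}$ and $\hat{\mathsf B}$.

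Let $\mathsf A$ and $\mathsf B$ be the matrices of $\cA$ and $\cB$ in the basis $(u_i)$. Let $\G_*$ be the event that $|F(y_j)-x_j|\le E$ throughout the last batch. By \eqref{eq:linear}, Proposition \ref{prop:bias} and $h^{3k/2}\le b^4$,
\[
\E\big[(\|\hat{\mathsf A}-\mathsf A\|+\|\hat{\mathsf B}-\mathsf B\|)\mathbf 1_{\G_*}\big]\le C(n^{-1/2}+\tau h^k+b^4).
\]
We have $\|\mathsf A\|\le C$ and $\mathsf B=I+O(b^2)$. If $\|\hat{\mathsf B}-\mathsf B\|\le1/4$, the min--max principle and Lemma \ref{lem:ritz} give
\[
|\hat\lambda_\ell-\lambda_\ell|\le C\big(\|\hat{\mathsf A}-\mathsf A\|+\|\hat{\mathsf B}-\mathsf B\|+b^4\big).
\]
Otherwise the same bound holds because $|\hat\lambda_\ell-\lambda_\ell|\le\Lambda$. The excluded events have total probability at most $Cn^{-3}$, and the loss on them is at most $\Lambda$. The theorem now follows from \eqref{eq:b} and $\tau\le h$. \qed

\section{Optimality of the Exponents}\label{s:low}

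In this section we prove Theorem \ref{thm3}. We construct two models that produce the same observations. Both manifolds are orbits of one group of rotations, which makes the densities uniform and the spectra explicit. All noise vectors will be centered and of norm at most $\tau$, so the bounds in Assumption \ref{a2}(ii) hold for every $\sigma\ge\tau$.

\subsection{Two Indistinguishable Models}
Let $N=\lceil8/\tau\rceil$ and $t=N^{-k}$. Asymptotic notation refers to $N\to\infty$. On $\mathbb C^3=\R^6$ consider the rotations $R_\theta=\operatorname{diag}(e^{\mathrm i\omega_j\theta})$, where $(\omega_1,\omega_2,\omega_3)=(1,2,N)$. For $a,w\in\R^3$, the vector $\mathrm iw$ is orthogonal to the curve $\theta\mapsto R_\theta a$ at $a$ exactly when
\begin{equation}\label{eq:orth}
\sum_j\omega_ja_jw_j=0.
\end{equation}
For a parameter $\beta>0$, define real vectors by
\[
a^0=(1,1,0),\qquad w^0=(-2/N,\,1/N,\,\beta),\qquad a^1+\mathrm iw^1=R_{-t}(a^0+\mathrm iw^0).
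\]
The pair $(a^0,w^0)$ satisfies \eqref{eq:orth}. For $(a^1,w^1)$, the sum in \eqref{eq:orth} equals
\[
\frac2N(\cos4t-\cos2t)-\Big(\frac12-\frac2{N^2}\Big)\sin2t-\Big(1-\frac1{N^2}\Big)\sin4t+\frac N2\beta^2\sin2Nt.
\]
The first three terms add up to $-(5+o(1))t$, and $Nt\to0$. We choose $\beta=(\sqrt5+o(1))/N$ so that the sum vanishes exactly. Then $|w^0|,|w^1|\le4/N\le\tau/2$, and
\begin{equation}\label{eq:a1}
a^1=\Big(1-\frac{2t}N+O(t^2),\ \ 1+\frac{2t}N+O(t^2),\ \ (\sqrt5+o(1))\,t\Big).
\end{equation}

Let $\Theta^0$ be uniform on $\R/2\pi\mathbb Z$, and let $s$ be an independent uniform sign. Then $\Theta^1=\Theta^0+st$ is also uniform and independent of $s$. For $\iota\in\{0,1\}$ put
\[
X^\iota=R_{\Theta^\iota}a^\iota,\qquad Z^\iota=sR_{\Theta^\iota}(\mathrm iw^\iota).
\]
Each $X^\iota$ is uniform on the closed curve $\Gamma_\iota=\{R_\theta a^\iota\}$, and each $Z^\iota$ is conditionally centered and orthogonal to $\Gamma_\iota$. The definition of $(a^1,w^1)$ and its complex conjugate give $a^1+\mathrm isw^1=R_{-st}(a^0+\mathrm isw^0)$ for both signs. Therefore
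\begin{equation}\label{eq:same}
X^0+Z^0=X^1+Z^1.
\end{equation}

If $m=1$, let $\M_\iota=\Gamma_\iota$. If $m\ge2$, let $\M_\iota=\Gamma_\iota\times\mathbb S$, where $\mathbb S\subset\R^m$ is the sphere of radius $1/\ell$ about the origin. In that case, append the same independent uniform point of $\mathbb S$ to $X^0$ and $X^1$. Pad with zeros to embed in $\R^d$. By \eqref{eq:a1} and $t=N^{-k}$, the maps $\theta\mapsto R_\theta a^\iota$ are bounded in $C^k$ uniformly in $N$. They also satisfy $|R_\theta a^\iota-R_{\theta'}a^\iota|\ge\frac12|e^{\mathrm i\theta}-e^{\mathrm i\theta'}|$. By the inverse function theorem, both models satisfy Assumptions \ref{a1} and \ref{a2} with an $L$ that does not depend on $N$.

\subsection{Separation of the Distances}
Generate $n$ samples from the two models jointly, so that by \eqref{eq:same} the data coincide. Consider the event that the first two samples have signs $s_1=1$ and $s_2=-1$, that $\alpha:=\Theta^0_1-\Theta^0_2\in[\rho/20,\rho/10]$, and that their components in $\mathbb S$, if any, are at most $\rho/20$ apart. It has probability at least $c\rho^m$. On this event $\Theta^1_1-\Theta^1_2=\alpha+2t$.

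Let $D_\iota(\theta)=|R_\theta a^\iota-a^\iota|$. On $(0,1/5]$, the function $D_0(\theta)=2(\sin^2(\theta/2)+\sin^2\theta)^{1/2}$ is at most $1$ and has derivative at least $1$. Dropping the third coordinate and using \eqref{eq:a1}, we get
\[
D_1(\alpha+2t)\ge(1-3t/N)D_0(\alpha+2t)\ge D_0(\alpha)+t.
\]
The distance between the components in $\mathbb S$ is at most $\alpha\le D_0(\alpha)$. So the two values of $|x_1-x_2|$ differ by at least $t/\sqrt2$, and both are at most $\rho$. On this event, any estimator errs by at least $t/3$ in one of the two models. In either model $\Prob(|x_1-x_2|\le\rho)\le C\rho^m$. This proves \eqref{eq:low1}.

\subsection{Separation of the Eigenvalues}
The curve $\Gamma_\iota$ has length $2\pi v_\iota$, where $v_\iota^2=\sum_j\omega_j^2(a^\iota_j)^2$. By \eqref{eq:a1},
\[
v_0^2=5,\qquad v_1^2=5+12N^{-k-1}+(5+o(1))N^{2-2k}.
\]
For a uniform density, $\Delta_\M$ is the nonnegative Laplace--Beltrami operator divided by the volume. The first nonzero Laplace--Beltrami eigenvalue of $\mathbb S$ is at least $\ell^2$, so the first $\ell$ eigenfunctions on $\M_\iota$ depend only on $\theta$. With $j=\lfloor\ell/2\rfloor$, we obtain
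\[
\lambda_\ell(\M_\iota)=\frac{j^2}{2\pi\operatorname{vol}(\mathbb S)\,v_\iota^3},
\]
where $\operatorname{vol}(\mathbb S)$ is read as $1$ if $m=1$. These two numbers differ by at least $c\tau^{k+1}$, while the data have the same law. This gives the first term in \eqref{eq:low2}.

For the second term, take $\M_0$ with noise that is uniform on the normal balls of radius $\tau$. Compare the uniform density $p_0$ with $p_0(1+\epsilon\cos2j\theta)$. For $p_0$, the eigenvalue $\lambda_\ell$ is double, with eigenfunctions $\cos j\theta$ and $\sin j\theta$. The perturbation keeps these two functions orthogonal for both quadratic forms, and it multiplies their Rayleigh quotients by $1\mp\frac32\epsilon+O(\epsilon^2)$. By first-order perturbation theory, $\lambda_\ell$ moves by at least $c\epsilon$ for small $\epsilon$. The $\chi^2$ divergence for one observation is at most $\epsilon^2$. Le Cam's two-point bound with $\epsilon=c/\sqrt n$ completes the proof of \eqref{eq:low2}.

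\subsection{Absolutely Continuous Noise}
It remains to smooth the two-point noise in \eqref{eq:same}. Fix $n$ and $N$; the $O(\cdot)$ terms below may depend on them. Let $Y$ be the common observation, and let $W$ be independent and uniform on the unit ball of $\R^d$. For small $\epsilon$, let $\tilde X^\iota$ be the projection of $Y+\epsilon W$ onto $\M_\iota$, and put $\tilde Z^\iota=Y+\epsilon W-\tilde X^\iota$. Then $(\tilde X^\iota,\tilde Z^\iota)$ is within $O(\epsilon)$ of $(X^\iota,Z^\iota)$, and $\tilde Z^\iota$ has a conditional density on the normal space.

The construction is invariant under the rotations $R_\theta$ and the isometries of $\mathbb S$, which act transitively on $\M_\iota$. So $\tilde X^\iota$ is uniform, and the field $\bar z(x)=\E[\tilde Z^\iota\mid\tilde X^\iota=x]$ is equivariant. In particular, $\bar z$ has constant norm $|\bar z|$ and Lipschitz constant $O(|\bar z|)$. Hence
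\[
|\bar z|^2=\E\langle\bar z(\tilde X^\iota),\tilde Z^\iota\rangle=\E\langle\bar z(X^\iota),Z^\iota\rangle+O(\epsilon|\bar z|)=O(\epsilon|\bar z|),
\]
so $|\bar z|=O(\epsilon)$. If $\bar z\ne0$, then with probability $|\bar z|/(|\bar z|+\tau/2)$ replace $\tilde Z^\iota$ by a uniform point of the normal ball with radius $\tau/2$ and center $-\tau\bar z/(2|\bar z|)$. The resulting noise is centered, orthogonal, absolutely continuous and bounded by $\tau$.

The two data sets now coincide with probability $1-O(\epsilon)$. The hidden points have moved by $O(\epsilon)$, and the eigenvalues are unchanged. For small $\epsilon$ the preceding arguments apply, which completes the proof of Theorem \ref{thm3}. \qed

\end{document}
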